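# Filtering Noise of Unknown Size: Tight Bounds for Ranking Outliers in $k$-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for $k$-center/median/means with outliers take the number $z$ of outliers as input. We ask what can be guaranteed when the points must be ranked before $z$ is known. For every $z$, deleting the first $\beta z$ points of the ranking should leave a set that $K$ centers can serve within a constant factor of the optimum for $k$ centers and $z$ outliers. For all three objectives and all $K\ge k$, we show that the best possible factor is
$$\beta=1+\Theta\big((1+1/k)^{-K}\big),$$
with absolute constants in the $\Theta$. Thus the $(1+\epsilon)z$ guarantee of Guo and Li extends to all $z$ at once with $\Theta(k\log(1/\epsilon))$ centers, and with no fewer. With exactly $k$ centers, the best factor lies between the golden ratio and $2$, and it equals the golden ratio for $k=1$. Our algorithms run in polynomial time. They also work in the distributed setting, in one round, with communication independent of $z$ and of the aspect ratio.

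## 1 Introduction

Clustering with outliers is often used as a filter: the outliers are deleted, and later analysis uses the remaining points. Since data can be expensive to collect, a filter should delete little more than it must. Guha, Li and Zhang [8] gave distributed $O(1)$-approximations whose communication does not grow linearly with $z$, but which delete about $2z$ points. Guo and Li [9] reduced this number to $(1+\epsilon)z$.

Such accuracy presumes that $z$ is known when the filter is built. Often it is not, and different users of a dataset may assume different noise levels. A common response is to rank the points from most to least suspicious and let each user choose a cutoff. A ranking also supports filtering in stages, since raising the estimate of $z$ never requires a deleted point to be restored.

Optimum solutions do not form a ranking. A small, tight group may be the best set to discard for one value of $z$ and the best cluster to keep for a larger value. This leads to the following question.

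*Is there one ranking of the points such that, for every $z$, deleting the first $(1+\epsilon)z$ points gives an $O(1)$-approximation? If $k$ centers are not enough for this, how many are?*

We show that $k$ centers are not enough, whatever approximation ratio is allowed. We then determine the tradeoff between centers and deleted points. It does not depend on the number of points or on the aspect ratio.

### 1.1 Formulation of Problems

We are given a multiset $P$ of $n$ points in a metric $d$, and an integer $k\ge1$. For $S,C\subseteq P$, let $\mathsf{cost}(S,C)$ be the $\ell$-norm of the vector $(d(p,C))_{p\in S}$. Here $\ell=\infty,1,2$ for center, median and means respectively. For means this is the square root of the usual objective, so ratios should be squared to compare with the literature. For an integer $z\in[0,n]$, let
$$\mathsf{opt}_z=\min\{\mathsf{cost}(S,C): |S|=n-z,\ |C|\le k\}.$$
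Allowing centers outside $P$, as is usual in Euclidean space, changes costs by a factor of at most $2$.

**Rankings.** A ranking is an ordering of $P$. Let $P[t]$ be the set that remains after deleting its first $\lfloor t\rfloor$ points; this set is empty if $t\ge n$. We call the ordering an *$(\alpha,\beta,K)$-ranking* if for every $z$ there is a set $C$ of at most $K$ centers with
$$\mathsf{cost}(P[\beta z],C)\le\alpha\cdot\mathsf{opt}_z .$$
The centers may depend on $z$, since each user clusters the filtered data anew. The ordering may not.

**Distributed Ranking.** As in [8, 9], $P$ is split into parts $P_1,\dots,P_m$ held by $m$ machines, which communicate with a coordinator. A point or a distance takes $O(1)$ words. The coordinator cannot afford to see all points, so it represents the ranking implicitly. Each machine divides its points into groups and numbers the points within each group. The coordinator orders the pairs (group, number).

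### 1.2 Prior Work

For known $z$, Charikar et al. [3] introduced the center and median problems with outliers. We use two later results as black boxes. In any metric, with $k$ centers and exactly $z$ outliers, there are polynomial-time algorithms with ratio $2$ for center [2] and with constant ratio for median and means [11]. In the distributed setting, Grunau and Rozhoň [7] followed [8, 9] with a polynomial-time $O(1)$-approximation for means using $(1+\epsilon)z$ outliers. Jiang and Zhou [10] proved clustering guarantees for nearest-neighbor outlier scores, assuming that optimum clusters are large compared with $z$. All of these algorithms are given $z$.

Nested solutions have mostly been studied with $k$ as the varying parameter [5, 6, 12, 13]. Nested sets of served elements appear in incremental covering [12] and incremental facility location [1]. Those results approximate the cost of serving a given number of elements, whereas our main concern is the number left unserved.

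We know of no earlier study of the ranking problem above. Two standard arguments give baselines.

- Doubling, as in online bidding [5], lists optimum outlier sets for $z=1,2,4,\dots$ in turn. This gives a $(1,4,k)$-ranking.
- One can pool optimum centers over a geometric grid of values of $z$ and rank by distance to the pool. This gives a $(1,1+\epsilon,O(k\epsilon^{-1}\log n))$-ranking.

### 1.3 Our Contributions

Let $\varphi=(1+\sqrt5)/2$. At a constant loss in cost, our first theorem improves the factor $4$ to $2$, and improves $O(k\epsilon^{-1}\log n)$ centers to $O(k\log(1/\epsilon))$.

**Theorem 1.1.** *Let $K\ge k\ge1$. Let $\beta=\varphi$ if $K=k=1$, and otherwise let*
$$\beta=\min\{2,\ 1+15(1+1/k)^{-K}\}.$$
*In any metric, the following can be computed in polynomial time:*

*(a) for center, a $(16,\beta,K)$-ranking;*

*(b) for median and means, and any $\delta\in(0,1]$, an $(O(\delta^{-2}),(1+\delta)\beta,K)$-ranking;*

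*(c) for each of the three objectives, and any $\epsilon\in(0,1]$, an $\big(O(1),\,1+\epsilon,\,\lceil(k+2)\ln(15/\epsilon)\rceil\big)$-ranking, where the $O(1)$ is an absolute constant.*

The algorithm first aggregates $P$ into a hierarchy of partitions. For every $z$, the $k$ largest cells of some level form a good solution. It remains to keep at most $K$ cells on each level so that the kept sets are nested.

For small $K$, we move down the hierarchy and always drop the smallest cell. For large $K$, we move up and add a cell only when too many points are left out. Added cells that stay separate must grow in size by a factor of roughly $1+1/k$ each, which limits their number.

The second theorem shows that this rate is correct.

**Theorem 1.2.** *Fix one of the three objectives, integers $K\ge k\ge1$, and any $\alpha\ge1$. Suppose that either*

*(a) $\beta<1+\frac1{128}(1+1/k)^{-K}$, or*

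*(b) $K=k$ and $\beta<\varphi$.*

*Then some multiset on the real line has no $(\alpha,\beta,K)$-ranking.*

By the two theorems, the number of centers needed for $(1+\epsilon)z$ outliers with a bounded approximation ratio is
$$\frac{\ln(1/\epsilon)}{\ln(1+1/k)}\pm O(k).$$

Finally, a ranking can be computed from a small summary.

**Theorem 1.3.** *Let $\epsilon\in(0,1]$, and let $(\alpha,\beta,K)$ be any guarantee in Theorem 1.1. There is a one-round distributed algorithm that computes a $(20\alpha,(1+\epsilon)\beta,K)$-ranking with communication cost $O(km\epsilon^{-1}\log n)$. All parties run in time polynomial in $n$.*

Once a cutoff is chosen, the coordinator can announce it with one number per group, within the same communication bound.

**Organization.** We prove Theorem 1.1 in Section 2, Theorem 1.3 in Section 3, and Theorem 1.2 in Appendix A.

**Notations.** Copies of a point count as different elements. We write $\mathsf{ball}_U(q,L)=\{p\in U:d(p,q)\le L\}$ and $x_+=\max\{x,0\}$. Throughout, $r=1+1/k$.

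The parts of a partition $\Pi$ of $P$ are called *cells*, and $\mathsf{res}_k(\Pi)$ is the number of points outside its $k$ largest cells. A *hierarchy* is a sequence of partitions $\Pi_0,\dots,\Pi_h$, each refining the next. A *chain of width $K$* is a sequence $I_0\subseteq\dots\subseteq I_h$ in which $I_i$ is a union of at most $K$ cells of $\Pi_i$. The chain has *factor $\beta$* if $n-|I_i|\le\beta\cdot\mathsf{res}_k(\Pi_i)$ for every $i$.

## 2 Ranking Algorithm with $K$ Centers

In this section we prove Theorem 1.1. We build a hierarchy in Section 2.1 and find chains in Sections 2.2 and 2.3. Section 2.4 turns a chain into a ranking.

### 2.1 Aggregating Points into a Hierarchy

We merge solutions of geometrically increasing cost, as is common in hierarchical clustering [6, 12]. Outliers add one difficulty: a solution may keep only part of an existing cell.

For center, set $\delta=0$ and $\kappa=1$. For median and means, take $\delta\in(0,1]$ and set $\kappa=1+1/\delta$. Let $\rho$ be the ratio of the black-box algorithm of [2] or [11].

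**Lemma 2.1.** *In polynomial time we can compute a hierarchy and a representative in $P$ for each cell, with the following property. Let $g_i(p)$ be the representative of the cell of $\Pi_i$ containing $p$, and let $D_i$ be the $\ell$-norm of $(d(p,g_i(p)))_{p\in P}$. Then for every $z$ there is a level $i$ with*
$$D_i\le4\kappa(1+\kappa)\rho\cdot\mathsf{opt}_z,\qquad \mathsf{res}_k(\Pi_i)\le(1+\delta)z,\qquad \mathsf{res}_{k+1}(\Pi_i)\le z .$$

*Proof.* For every $z$, compute a solution $(S_z,C_z)$ of cost $\Gamma_z\le\rho\cdot\mathsf{opt}_z$. Note that $\Gamma_n=0$. Let $b=2(1+\kappa)$, and round each positive $\Gamma_z$ up to an integer power of $b$. Let $0=L_0<\dots<L_h$ be the distinct resulting values, and let $z_i=\min\{z:\Gamma_z\le L_i\}$.

Start with the partition $\Pi_{-1}$ into singletons, each representing itself, so that $D_{-1}=0$. To construct $\Pi_i$, let $C=C_{z_i}$. Sort the cells of $\Pi_{i-1}$ by increasing distance from their representatives to $C$, and list the points cell by cell. Let $S'$ be the first $n-z_i$ points.

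Among sets of this size, $S'$ minimizes the norm of the distances $d(g_{i-1}(p),C)$. Comparing with $S_{z_i}$ and using the triangle inequality, this norm is at most $L_i+D_{i-1}$.

At most one cell $A$ has points both inside and outside $S'$. If there is none, let $S''=S'$. Otherwise let
$$S''=\begin{cases}S'\cup A&\text{if }|A\cap S'|>\delta|A\setminus S'|,\\ S'\setminus A&\text{otherwise.}\end{cases}$$
All points of $A$ have the same representative. Hence the first case leaves the $\infty$-norm unchanged, and multiplies the other norms by at most $1+1/\delta$. The second case removes at most $\delta|A\setminus S'|\le\delta z_i$ points.

Assign each cell inside $S''$ to the center in $C$ nearest to its representative. Merge cells assigned to the same center, and make that center their representative. Leave all other cells unchanged. This defines $\Pi_i$.

The merged cells, of which there are at most $k$, cover $S''$. Together with at most one more cell, they cover $S'$. Therefore $\mathsf{res}_k(\Pi_i)\le(1+\delta)z_i$ and $\mathsf{res}_{k+1}(\Pi_i)\le z_i$. Also,
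$$D_i\le D_{i-1}+\kappa(L_i+D_{i-1}).$$
Thus $D_0=0$. Since $L_{i-1}\le L_i/b$ for $i\ge1$, induction gives $D_i\le2\kappa L_i$.

Given $z$, choose $i$ so that $L_i$ is the rounded value of $\Gamma_z$. Then $z_i\le z$ and $D_i\le2\kappa b\,\Gamma_z$, as required. ∎

### 2.2 Keeping $k$ Cells

The first procedure is beam search. Put the partition $\{P\}$ above $\Pi_h$. Then insert intermediate partitions so that each downward step splits one cell into two, which we call its *children*.

> **Algorithm 1:** $\mathsf{descend}(k)$
>
> 1. Let $B$ be the list consisting of $P$ and $k-1$ empty cells.
> 2. For each downward step that splits a cell of $B$: replace that cell by its children, and drop a smallest of the resulting $k+1$ cells.
> 3. Let $I_i$ be the union of the cells in $B$ when $\Pi_i$ is reached.

The output is a chain of width $k$. Let $\mathsf{top}_j(B)$ be the total size of the $j$ largest cells of $B$.

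**Claim 2.2.** *Suppose a step changes $B$ to $B'$ and drops a cell of size $x$. For $1\le j\le k$,*
$$\mathsf{top}_j(B)\ge\mathsf{top}_j(B')\qquad\text{and}\qquad\mathsf{top}_j(B)\ge\mathsf{top}_{j-1}(B')+2x .$$

*Proof.* Any $j$ cells of $B'$ lie inside at most $j$ cells of $B$. This gives the first inequality.

For the second, consider the $k+1$ cells present just before the drop. Extend the $j-1$ largest cells of $B'$ to a family of $j+1$ of these cells that contains both children. Each of the two added cells has size at least $x$. The union of the family is a union of $j$ cells of $B$. ∎

**Lemma 2.3.** *The chain returned by $\mathsf{descend}$ has factor $2$.*

*Proof.* Fix $i$, and let $T$ be the total size of the $k$ largest cells of $\Pi_i$. Suppose that $j$ of these cells lie outside $I_i$, and that their total size is $E$. Each lies inside a cell dropped at some step. Mark these steps. There are $q\le j$ marked steps, and the cells dropped in them have total size at least $E$.

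Start from $\mathsf{top}_k(B)=n$. Apply the second inequality of Claim 2.2 at marked steps and the first at all other steps. For the list $B_i$ held at $\Pi_i$, this gives
$$n\ge\mathsf{top}_{k-q}(B_i)+2E\ge(T-E)+2E .$$
The last inequality holds because $B_i$ contains the other large cells, of which there are at most $k-j\le k-q$. So $E\le n-T$, and
$$n-|I_i|\le n-T+E\le2\,\mathsf{res}_k(\Pi_i).\qquad∎$$

### 2.3 Keeping More Than $k$ Cells

The second procedure moves upward. It takes a parameter $\eta\in(0,1)$.

> **Algorithm 2:** $\mathsf{ascend}(k,\eta)$
>
> 1. $I\gets\emptyset$.
> 2. For $i=0,\dots,h$:
>    - Replace $I$ by the union of the cells of $\Pi_i$ that meet it.
>    - While $(1-\eta)(n-|I|)>\mathsf{res}_k(\Pi_i)$, add to $I$ a largest cell of $\Pi_i$ outside $I$.
>    - Set $I_i\gets I$.

By construction, the output is a chain with factor $1/(1-\eta)$. The while loop may add many cells in total. We show that few of them can remain separate on any one level.

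**Claim 2.4.** *Suppose some $I_i$ contains $K+1$ cells of $\Pi_i$. Then there are positive numbers $x_1,\dots,x_{K+1}$ and $u_1,\dots,u_{K+1}$ such that, with $u_{K+2}=0$, every $j\le K+1$ satisfies $u_j\ge x_j+u_{j+1}$ and*
$$kx_j-\sum_{t<j}\min\{x_t,x_j\}>\eta u_j .\tag{1}$$

*Proof.* Each of the $K+1$ cells contains a cell added by the while loop on some level up to $i$. Choose one in each, and call them $A_1,\dots,A_{K+1}$ in order of addition. Let $x_j=|A_j|$, and let $u_j$ be the value of $n-|I|$ just before $A_j$ is added. Since $I$ only grows, $u_j\ge x_j+u_{j+1}$.

Consider the moment before $A_j$ is added. Let $T$ be the total size of the $k$ largest cells of the current partition. The loop condition says that $T-|I|>\eta u_j$. Every cell outside $I$ has size at most $x_j$, so
$$T\le kx_j+\sum_{A\subseteq I}(|A|-x_j)_+,$$
where the sum ranges over current cells. Subtracting $|I|$ gives
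$$T-|I|\le kx_j-\sum_{A\subseteq I}\min\{|A|,x_j\}.$$
The sets $A_1,\dots,A_{j-1}$ are contained in $I$. They lie in distinct current cells, because they lie in distinct cells of $\Pi_i$. This proves (1). ∎

**Lemma 2.5.** *If $K\ge2k-1$ and $\eta=r^{2k-2-K}$, then $\mathsf{ascend}$ returns a chain of width $K$.*

*Proof.* Suppose not, and take the numbers from Claim 2.4. Let $s=K+1-k$, so that $s\ge k$. Define
$$c=\eta u_s,\qquad \xi_j=\frac ck\,r^{j-1}.$$
Summing the geometric series gives $k\xi_j-\sum_{t<j}\xi_t=c$.

We first show by induction that $x_j>\xi_j$ for all $j\le s$. The function
$$F(x)=kx-\sum_{t<j}\min\{x_t,x\}$$
is convex, and $F(0)=0$. By the induction hypothesis, $\min\{x_t,\xi_j\}\ge\xi_t$ for $t<j$, so $F(\xi_j)\le c$. Hence $F\le c$ on $[0,\xi_j]$. By (1), $F(x_j)>\eta u_j\ge c$. Thus $x_j>\xi_j$.

Now let $j>s$. By (1), fewer than $k$ indices $t<j$ have $x_t\ge x_j$. So $x_j$ exceeds one of $x_{s-k+1},\dots,x_s$. It follows that all $k+1$ numbers $x_s,\dots,x_{K+1}$ exceed $\xi_{s-k+1}$. Therefore
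$$u_s>(k+1)\,\xi_{s-k+1}=c\,r^{s-k+1}=\eta\,r^{K+2-2k}\,u_s=u_s,$$
a contradiction. ∎

**Lemma 2.6.** *If $k=1$ and $\eta=\varphi^{-2}$, then $\mathsf{ascend}$ returns a chain of width $1$ and factor $\varphi$.*

*Proof.* We have $1-\eta=1/\varphi$, which gives the factor. Suppose the width exceeds $1$, and apply Claim 2.4 with $K=1$.

For $j=1$, inequality (1) gives $x_1>\eta(x_1+u_2)$. Hence $x_1>u_2/\varphi$.

For $j=2$, it forces $x_2>x_1$ and $x_2-x_1>\eta u_2$. Since $x_2\le u_2$, we get $x_1<(1-\eta)u_2=u_2/\varphi$, a contradiction. ∎

### 2.4 The Main Algorithm

*Proof of Theorem 1.1.* We first check that every hierarchy has a chain of width $K$ and factor $\beta$. If $K=k=1$, use Lemma 2.6. If $\beta=2$, use Lemma 2.3. In the remaining case $15r^{-K}<1$, so
$$\eta:=r^{2k-2-K}<e^2r^{-K}<\tfrac12 .$$
In particular $K\ge2k-1$. Lemma 2.5 then gives the factor $1/(1-\eta)\le1+2\eta\le1+15r^{-K}$.

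Compute such a chain for the hierarchy of Lemma 2.1. Rank the points in the order
$$P\setminus I_h,\quad I_h\setminus I_{h-1},\quad\dots,\quad I_1\setminus I_0,\quad I_0,$$
ordering each block arbitrarily.

Fix $z$, and let $i$ be the level given by Lemma 2.1. The set $P\setminus I_i$ is a prefix of the ranking, and it has at most $(1+\delta)\beta z$ points. So $P[(1+\delta)\beta z]\subseteq I_i$. The representatives of the at most $K$ cells of $I_i$ serve this set at cost at most
$$D_i\le4\kappa(1+\kappa)\rho\cdot\mathsf{opt}_z .$$
For center, $\delta=0$, $\kappa=1$ and $\rho=2$, which proves (a). For median and means, the same bound proves (b).

For (c), take $\delta=1$ for median and means, so that $\kappa\le2$ for all three objectives. Compute the chain with $k+1$ in place of $k$, and use the bound $\mathsf{res}_{k+1}(\Pi_i)\le z$. The factor of this chain is at most
$$1+15\Big(1+\frac1{k+1}\Big)^{-K}\le1+15e^{-K/(k+2)}\le1+\epsilon .\qquad∎$$

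## 3 Distributed Ranking in One Round

In this section we prove Theorem 1.3. The aggregating procedure of [9] removes balls of a guessed radius whose sizes exceed a threshold proportional to $z$. We make the threshold proportional to the number of remaining points, and let the radius adapt. Related peeling procedures appear in [4, 14]. Recording how far points were moved is also used in [7, 8].

> **Algorithm 3:** $\mathsf{summarize}$, on machine $i$
>
> 1. $U\gets P_i$.
> 2. While $U\ne\emptyset$:
>    - Find the smallest $R\ge0$ such that some $q\in U$ has $|\mathsf{ball}_U(q,R)|\ge\frac{\epsilon|U|}{(1+\epsilon)k}$.
>    - Make this ball a group. Send $q$, $R$ and the size of the group to the coordinator.
>    - Remove the group from $U$.

Each iteration removes at least an $\epsilon/(2k)$ fraction of $U$. So each machine sends $O(k\epsilon^{-1}\log n)$ words.

For a point $p$, let $f(p)$ and $R_p$ be the center and radius of its group. Define $d'(p,p)=0$, and for distinct elements $p,q$ define
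$$d'(p,q)=R_p+d(f(p),f(q))+R_q .$$
Then $d'$ satisfies the triangle inequality, and $d'\ge d$. The coordinator knows $d'$ on all pairs (group, number). It runs the algorithm of Theorem 1.1 on $(P,d')$. Let $\mathsf{opt}'$ denote optimum costs under $d'$.

**Lemma 3.1.** *For every $z$, the integer $z'=\min\{n,\lfloor(1+\epsilon)z\rfloor\}$ satisfies $\mathsf{opt}'_{z'}\le20\,\mathsf{opt}_z$.*

*Proof.* We may assume $z'<n$. Let $C$ be optimum centers for $z$ under $d$. Define
$$N(L)=|\{p:d(p,C)>L\}|,\qquad \psi_p=\max\{R_p/2,\ d(p,C)\}.$$
We claim that for every $L\ge0$,
$$|\{p:\psi_p>L\}|\le(1+\epsilon)N(L).\tag{2}$$

On each machine, consider the set $U$ at the first iteration with $R>2L$, if there is one. It contains every local point with $R_p>2L$. For $c\in C$, the set $\mathsf{ball}_U(c,L)$ lies within distance $2L$ of each of its points. So it has fewer than $\frac{\epsilon|U|}{(1+\epsilon)k}$ points.

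Hence the number of points of $U$ within distance $L$ of $C$ is at most $\epsilon$ times the number of other points of $U$. Summing over machines, at most $\epsilon N(L)$ points have both $R_p>2L$ and $d(p,C)\le L$. This proves (2).

Let $S$ be obtained from $P$ by deleting the $z'$ points with largest $\psi_p$. By (2) and $\epsilon\le1$,
$$|\{p\in S:\psi_p>L\}|\le\big(\lfloor(1+\epsilon)N(L)\rfloor-\lfloor(1+\epsilon)z\rfloor\big)_+\le2\,(N(L)-z)_+ .$$
After deleting the $z$ points farthest from $C$, exactly $(N(L)-z)_+$ points remain at distance greater than $L$. So the $\ell$-norm of $(\psi_p)_{p\in S}$ is at most $2\,\mathsf{opt}_z$. For finite $\ell$, this follows by integrating against $\ell L^{\ell-1}\,dL$. For $\ell=\infty$, take $L=\mathsf{opt}_z$.

Assign each $p\in S$ to its nearest center $c\in C$, and let
$$t_p=R_p+d(f(p),c)\le2R_p+d(p,c)\le5\psi_p .$$
In each nonempty cluster, choose the point $q$ with smallest $t_q$ as the new center. Every point $p$ of that cluster has $d'(p,q)\le t_p+t_q\le10\psi_p$. The lemma follows. ∎

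*Proof of Theorem 1.3.* For every $z$, the set $P[(1+\epsilon)\beta z]$ is contained in $P[\beta z']$. Under $d'$, some $K$ centers serve the latter set at cost at most $\alpha\cdot\mathsf{opt}'_{z'}\le20\alpha\cdot\mathsf{opt}_z$. Since $d\le d'$, the same bound holds under $d$. ∎

## 4 Conclusion

We studied filters that must be fixed before the amount of noise is known. With $K$ centers, the number of extra deletions such a filter needs is $\Theta((1+1/k)^{-K})\cdot z$, for center, median and means alike. This bound is attained in polynomial time, and up to a factor of $1+\epsilon$ in the total number of deletions with one round of communication.

Our bounds determine the excess only up to an absolute constant. In particular, for $K=k\ge2$ we have not determined the exact factor, which lies in $[\varphi,2]$. We conjecture that it is $\varphi$ for every $k$. We also do not know whether the dependence on $\delta$ in Theorem 1.1(b) is necessary.

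## A Necessity of Extra Outliers and Extra Centers

In this section we prove Theorem 1.2. For each objective, the cost of a solution lies between its largest connection distance and the sum of its connection distances. We use nothing else about the objective. We begin with the simpler part (b).

### A.1 Exactly $k$ Centers

Let $\beta<\varphi$. Since $1+1/\varphi=\varphi$, a sufficiently large integer $a$ and $b=\lfloor\varphi a\rfloor$ satisfy
$$\beta a<b,\qquad \beta b<a+b-1 .$$
Choose $M>b+2\alpha b^2$. The instance consists of:

- a set $A$ of $a$ copies of $-M$;
- the set $B=\{1,\dots,b\}$;
- $k-1$ piles, each of $2b$ copies, at $M,2M,\dots,(k-1)M$.

Deleting $A$ shows that $\mathsf{opt}_a\le b^2$. Deleting $B$ shows that $\mathsf{opt}_b=0$.

Suppose there is an $(\alpha,\beta,k)$-ranking. The set $P[\beta a]$ meets $B$ and every pile. If it also met $A$, it would contain $k+1$ points at pairwise distance at least $M-b$, and its cost would exceed $\alpha b^2$. So all of $A$ lies among the first $\lfloor\beta a\rfloor$ points.

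The first $\lfloor\beta b\rfloor\le a+b-2$ points therefore include at most $b-2$ points outside $A$. Thus $P[\beta b]$ contains two points of $B$ and a point of every pile. These are $k+1$ distinct locations, so the cost is positive. This contradicts $\mathsf{opt}_b=0$. ∎

### A.2 Any Number of Centers

It suffices to consider $\beta=1+\epsilon$ with $0<\epsilon<r^{-K}/128$. We construct many clusters, with smaller clusters being tighter. A small budget forces the ranking to commit to $K$ clusters. Larger budgets then require these clusters to cover every scale of sizes.

**The instance.** Choose an integer $J\ge\epsilon^{-1/2}$, and a multiple $W$ of $(J!)^2$ with $K\le0.3\,\epsilon kW$. For each $j=1,\dots,J$, create $k$ clusters of *type $j$*, each with $W/j^2$ points. Then $n<1.7kW$.

Choose $M>4\alpha n^2$. A cluster of type $j$ is an arithmetic progression with step $M^{-j}$, and different clusters start at different integers. Points in different clusters are at distance at least $3/4$.

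Let $z_j=n-kW/j^2$, which increases with $j$. Keeping only the clusters of type $j$ shows that
$$\alpha\cdot\mathsf{opt}_{z_j}\le\alpha n^2M^{-j}<M^{1-j}/4.\tag{3}$$

Suppose there is an $(\alpha,\beta,K)$-ranking. By (3) with $j=1$, the set $P[\beta z_1]$ meets at most $K$ clusters. Call these clusters *surviving*, and write their full sizes as $Wx_1\le\dots\le Wx_q$, where $q\le K$.

**Claim A.1.** *For $j=1,\dots,J+1$,*
$$2\epsilon+\frac1k\sum_{i:\,x_i\le1/j^2}x_i\ \ge\ \frac1{j^2}.$$

*Proof.* For $j=J+1$, this follows from the choice of $J$.

Let $j\le J$. The set $P[\beta z_j]$ has at least $n-\beta z_j\ge kW/j^2-\epsilon n$ points. It is a subset of $P[\beta z_1]$, so it lies in the surviving clusters.

Points of types below $j$ are at pairwise distance at least $M^{1-j}$. By (3), the set $P[\beta z_j]$ contains at most $K$ of them. Hence
$$\frac{kW}{j^2}-\epsilon n\le K+W\sum_{i:\,x_i\le1/j^2}x_i .$$
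Now divide by $kW$ and use $\epsilon n+K\le2\epsilon kW$. ∎

For $i=0,\dots,q$, define
$$y_i=\Big(2\epsilon+\frac{x_1+\dots+x_i}{k}\Big)^{-1/2}.$$
The bound on $\epsilon$ gives $y_0>8r^{K/2}$. Claim A.1 with $j=1$ gives $y_q\le1$. We show that $y_i$ cannot decrease this quickly.

**Claim A.2.** *If $i<q$ and $y_i\ge2$, then $y_{i+1}+6\ge r^{-1/2}(y_i+6)$.*

*Proof.* Write $y=y_i$ and $x_{i+1}=1/j^2$. All surviving clusters of type above $j$ are among the first $i$. So Claim A.1, applied to $j+1$, gives $y\le j+1$. Hence $x_{i+1}\le(y-1)^{-2}$.

For $y\ge2$ we have $(y/(y-1))^2\le1+6/y$. Therefore
$$y_{i+1}^{-2}\le y^{-2}\Big(1+\frac{1+6/y}{k}\Big)=r\,y^{-2}\Big(1+\frac{6}{(k+1)y}\Big).$$
Using $(1+t)^{-1/2}\ge1-t/2$, we obtain
$$y_{i+1}\ge r^{-1/2}\Big(y-\frac3{k+1}\Big).$$
Finally, $\sqrt r\ge1+\frac1{2(k+1)}$, so $6\ge r^{-1/2}\big(6+\frac3{k+1}\big)$. Adding the last two bounds proves the claim. ∎

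By induction, every $i\le q$ satisfies $y_i+6\ge r^{-i/2}(y_0+6)>8$. In particular $y_q>2$, contradicting $y_q\le1$. This completes the proof of Theorem 1.2. ∎
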